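# Near-Optimal Label Selection for Agnostic Learning without Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *one-shot agnostic active learning*, a learner chooses which points of a pool to label before seeing any label. It must return a classifier whose error is within $\varepsilon$ of the best in a finite class $H$, given only that this best error is at most $\eta$. For every fixed $\gamma>0$ and small failure probability $\delta$, we give a polynomial-time algorithm with accuracy $(1+\gamma)\varepsilon$ that uses $O(\log(|H|/\delta))$ times the optimal number of labels on every instance. The optimum is taken at the same noise level, and $\eta$ and $\varepsilon$ are arbitrary. Under standard complexity assumptions, neither the logarithm nor the slack $\gamma$ can be removed. We prove a similar guarantee for ranking the pool in advance and stopping adaptively.

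## 1 Introduction

Consider a learner who holds a pool of unlabeled examples and may send one batch of them for annotation. The labels can be corrupted in any way, as long as some hypothesis in a known class has error at most $\eta$. The learner wants a nearly best classifier from as small a batch as possible.

Price and Zhou [2] asked whether an efficient agnostic learner can compete with the optimal one on every instance. They gave a positive answer for sequential queries, after changing both the noise level and the accuracy by constant factors. Their algorithm relies on interaction. To our knowledge, the question has remained open for a single batch. *We settle it, with no change in the noise level and an arbitrarily small change in the accuracy.*

We build on the Rank and Boost method of Gan, Jia and Li [1] for testing among known distributions. It treats statistical divergence as a resource to be covered, up to a level that every correct procedure must reach, and then repeats the cover to gain confidence. In agnostic learning, the distributions are unknown and one classifier may be acceptable for many hypotheses. The main task is therefore to determine what must be covered. We show that groups of $O(\gamma^{-2})$ hypotheses suffice.

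| | Noise | Queries | Comparison with the optimum |
|---|---|---|---|
| [3] | None | Sequential | Exact identification |
| [4] | None | Fixed order | Exact identification |
| [1, 5] | Known law | Both | Identification |
| [2] | Adversarial | Sequential | $\eta$ and $\varepsilon$ rescaled by constants |
| This work | Adversarial | One batch or fixed order | Same $\eta$, accuracy $(1+\gamma)\varepsilon$ |

*Table 1: Approximation guarantees for choosing queries.*

**Related Work.** Three lines of research are relevant.

(a) **Agnostic Active Learning.** Hanneke and Yang [6] study label complexity in the worst case over marginal distributions. Katz-Samuels et al. [7] obtain instance-dependent bounds from successive stages of experimental design. The closest approximation guarantee is that of [2].

(b) **Covering and Design.** Submodular ranking [4] underlies the fixed-order algorithms of [1, 5]. Juditsky and Nemirovski [8] optimize measurements for testing convex hypotheses through pairwise Hellinger affinities, and our treatment of pairs is in that spirit. Our reduction to small groups is inspired by the sampling argument of Li, Ma and Wang [9] for consensus strings.

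(c) **Exploration by Optimization.** We process labels by the minimax method of Lattimore and Szepesvári [10], in the Hellinger form of Foster et al. [11]; see also Chen and Rakhlin [12]. Lemma 3 is a variant of these results, proved here for completeness.

## 2 Model

Let $X$ be a finite pool with a known distribution $D$ of full support. Let $H\subseteq\{-1,1\}^X$ be given explicitly, with $|H|\ge2$. An unknown *label function* $f\in[-1,1]^X$ governs the labels: each query to $x$ returns an independent sign with mean $f(x)$. Points may be queried repeatedly.

A *classifier* is a vector $c\in[-1,1]^X$, which predicts a sign with mean $c(x)$ at $x$. Write
$$\langle f,c\rangle=\sum_xD(x)f(x)c(x),\qquad \mathrm{err}_f(c)=\tfrac12(1-\langle f,c\rangle).$$
For a noise level $\eta\ge0$, define the polytope $M_h=\{f:\mathrm{err}_f(h)\le\eta\}$. We are promised that $f\in F:=\bigcup_{h\in H}M_h$.

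**Definition 1.** A **partially adaptive** learner draws a random seed, which fixes a sequence of pool points. It reads their labels in order until a stopping time $T$, and outputs a classifier. It is **one-shot** if $T$ is a constant.

**Definition 2.** A learner is **$(\varepsilon,\delta)$-accurate** if, for every $f\in F$, its output satisfies $\mathrm{err}_f(c)\le\min_{h\in H}\mathrm{err}_f(h)+\varepsilon$ with probability at least $1-\delta$.

The cost of a learner at $h$ is $t_h=\sup_{f\in M_h}\mathbb E_f[T]$. Fix $\varepsilon\in(0,1)$. Let $\mathrm{OPT}^{\max}$ be the infimum of $\max_ht_h$ over all $(\varepsilon,\delta)$-accurate partially adaptive learners. It is at most the size of the best single batch.

Given a distribution $\pi$ on $H$, let $\mathrm{OPT}^\pi$ be the corresponding infimum of $\sum_h\pi(h)t_h$. This models a target drawn from $\pi$ whose labels are then corrupted by an adversary. Both benchmarks allow unlimited computation and outputs outside $H$.

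## 3 Our Approximation Guarantees

In the first two theorems, $\gamma\in(0,1]$ and $0<\delta\le\gamma^2/6000$. The running time is $|H|^{O(1/\gamma^2)}$ times a polynomial in the input length, $1/\varepsilon$ and $\log(1/\delta)$.

**Theorem 1.** One can compute a $((1+\gamma)\varepsilon,\delta)$-accurate one-shot learner whose number of labels is
$$O\big(\gamma^{-3}\log(|H|/\delta)\big)\cdot\mathrm{OPT}^{\max}.$$

**Theorem 2.** Given $\pi$, one can compute a $((1+\gamma)\varepsilon,\delta)$-accurate partially adaptive learner with
$$\sum_h\pi(h)t_h\le O\Big(\gamma^{-3}\log\frac{|H|\log(2/\varepsilon)}{\delta}\Big)\cdot\mathrm{OPT}^\pi .$$

Both losses in Theorem 1 are necessary, even without noise.

**Theorem 3.** Let $\eta=0$ and $\delta=1/(2|H|)$. Suppose a deterministic polynomial-time algorithm always outputs a $(C\varepsilon,\delta)$-accurate one-shot learner, with a stated batch size of at most $\Gamma\cdot\mathrm{OPT}^{\max}$.

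(a) If $C\ge1$ is constant and $\Gamma=o(\log|H|)$, then $\mathrm P=\mathrm{NP}$.

(b) If $C=1$ and $\Gamma=2^{\log^{1-\beta}|H|}$ for a constant $\beta>0$, then $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$.

Three remarks help to place these results.

1. *Dependence on $\eta$.* Rescaling the noise level can change the optimum almost exponentially. Take $2^b$ hypotheses. Each spells its index on $b$ shared points of mass $1/(2b)$, and is the only one positive on a private point of mass $2^{-b-1}$. Let $\varepsilon=2^{-b-2}$. At $\eta=1/(8b)$, majority votes recover the index from $O(b\log(b/\delta))$ labels. At $\eta=1/(4b)$, one shared point can be a fair coin, so $\Omega(2^b)$ private points must be queried.
2. *Dependence on the instance.* The ratio in Theorem 1 does not involve $|X|$, $\eta/\varepsilon$, or any separation between label distributions.
3. *Deterministic predictions.* Rounding each $c(x)$ independently adds error at most $(\frac12\sum_xD(x)^2\log\frac1\delta)^{1/2}$ with probability $1-\delta$, by Hoeffding's inequality. This is negligible on large uniform pools.

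## 4 One-Shot Algorithm

**Background: Rank and Boost.** In [1], each hypothesis has a coverage function. It records the divergence collected against each rival, capped at a saturation level. A change of measure shows that a correct procedure cannot stop much earlier than the function saturates. Repeating a saturating sequence makes likelihood tests reliable.

**Challenge.** Separating all pairs is wasteful here, since two hypotheses may share an acceptable classifier. Separating only the pairs that share none is insufficient. For example, take a long Hadamard code under the uniform distribution, with $\eta=0$. Any two codewords are within about $1/4$ of one classifier, but no classifier is closer than $1/2$ to all of them. Pairs alone thus lose a factor approaching two in accuracy.

**Coverage.** Set
$$k=\lceil625/\gamma^2\rceil,\qquad\tau=k^{-1/2},\qquad\bar\varepsilon=(1+\tau)\varepsilon .$$
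Then $\tau\le\gamma/25$ and $\delta\le1/(8k)$.

A *design* is a vector $\lambda\in\mathbb R_{\ge0}^X$, of size $|\lambda|=\sum_x\lambda_x$. Let $d(a,b)$ be the squared Hellinger distance between signs with means $a$ and $b$ (Appendix A), and put
$$d_\lambda(f,f')=\sum_x\lambda_x\,d(f(x),f'(x)).$$

A *prior* $\nu$ is a finitely supported distribution on pairs $(h,f)$ with $f\in M_h$. Its *value* is
$$\mathrm{val}(\nu)=\min_c\mathbb E_\nu L(h,f,c),\qquad L(h,f,c)=\mathrm{err}_f(c)-\mathrm{err}_f(h)=\tfrac12\langle f,h-c\rangle .$$
A *conflict* is a list of at most $k$ such pairs $(h_i,f_i)$, with repetition allowed, whose uniform prior has value at least $\bar\varepsilon$. Define
$$\mathrm{Cov}_h(\lambda)=\min\Big\{1,\ \inf\sum_i d_\lambda(f_0,f_i)\Big\},$$
where the infimum is over all $f_0\in M_h$ and all conflicts. This function is concave and nondecreasing in $\lambda$. We say that $\lambda$ *covers* $h$ if $\mathrm{Cov}_h(\lambda)=1$, and covers a set if it covers each member.

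Coverage is necessary, and after boosting it is sufficient.

**Proposition 1.** Take any $(\varepsilon,\delta)$-accurate partially adaptive learner with $\delta\le1/(8k)$. Let $\lambda^{[t]}_x$ be the expected number of occurrences of $x$ among the first $t$ points of its sequence. If $t\ge\lfloor4t_h\rfloor$, then $8\lambda^{[t]}$ covers $h$.

**Proposition 2.** Let $\lambda$ cover a nonempty set $W\subseteq H$, and let $\delta'\in(0,1)$. Put $\alpha=5\cdot10^5k^{3/2}\log(10|H|/\delta')$. There is a procedure $\mathrm{Boost}(\lambda,W,\delta')$ that labels $2\lceil\alpha|\lambda|\rceil$ independent draws from $\lambda/|\lambda|$, and then returns a classifier or abstains. For each $f\in F$, with probability at least $1-\delta'$:

1. any classifier returned has excess error at most $(1+\gamma)\varepsilon$;
2. if $f\in M_h$ for some $h\in W$, a classifier is returned.

**Algorithm 1: Cover and Boost.**

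1. Compute a design $\lambda^*$ of minimum size that covers $H$.
2. Run $\mathrm{Boost}(\lambda^*,H,\delta)$. If it abstains, return any classifier.

**Proof of Theorem 1.** Accuracy follows from Proposition 2. Proposition 1 with $t=\lfloor4\max_ht_h\rfloor$ gives $|\lambda^*|\le32\,\mathrm{OPT}^{\max}$. If there is no conflict, then $\lambda^*=0$ and no labels are used. Otherwise $|\lambda^*|\ge1/k$, because $d\le1$, so the batch has size $O(\alpha|\lambda^*|)$.

Applying Proposition 1 to passive empirical risk minimization also gives
$$|\lambda^*|=O(\varepsilon^{-2}\log(k|H|)).\tag{1}$$
For a fixed list of hypotheses, the infimum in $\mathrm{Cov}_h$ minimizes a convex function of $(f_0,f_1,\dots)$ over a polytope, since the value is concave and piecewise linear. There are at most $2|H|^k$ lists. Step 1 is therefore a convex program that the ellipsoid method [13] solves in the stated time. Boost solves one polynomial-size convex program per label. ∎

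We treat solutions of convex programs as exact. Small numerical errors are absorbed by doubling the designs and by the slack in our constants.

**Proof Sketch for Proposition 2.** Appendix C gives the full proof in three steps.

(A) Conflicts of size two show that the design separates distant hypotheses and roughly compares nearby ones.

(B) Among nearby hypotheses, any prior can be replaced by one on $k$ pairs, with little loss in value and a constant-factor increase in divergence. This step requires modifying the sampled label functions.

(C) Covering all conflicts therefore controls all priors, and the minimax theorem turns this control into a learner.

## 5 Partially Adaptive Algorithm

**Our Algorithm.** We order the queries so that likely hypotheses are covered early, using the budget doubling familiar from minimum-latency problems [14]. As in [1], each hypothesis receives a timestamp. If there is no conflict, Algorithm 1 needs no labels, so assume there is one.

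**Algorithm 2: Rank and Boost for agnostic labels.**

1. Let $J\ge0$ be the least integer with $2^J\ge|\lambda^*|$, and set $\lambda^J=\lambda^*$.
2. For $0\le j<J$, let $\lambda^j$ maximize $\sum_h\pi(h)\mathrm{Cov}_h(\lambda)$ subject to $|\lambda|\le2^j$.
3. Let $j(h)$ be the first $j$ with $\mathrm{Cov}_h(\lambda^j)\ge1/2$, and let $W_j=\{h:j(h)\le j\}$.
4. For $j=0,\dots,J$ with $W_j\ne\emptyset$, run $\mathrm{Boost}(2\sum_{i\le j}\lambda^i,\,W_j,\,\delta/(J+1))$ on fresh labels. Return the first classifier obtained, or any classifier if every phase abstains.

All query points can be drawn in advance. Step 2 is a concave maximization.

**Analysis (Proof of Theorem 2).** The design in phase $j$ covers $W_j$, and $W_J=H$. Proposition 2 and a union bound over the phases give accuracy.

Phase $j$ uses $O(\alpha2^j)$ labels. Under $f\in M_h$, phase $j(h)+i$ is reached with probability at most $4^{-i}$. Our cost at $h$ is thus $O(\alpha2^{j(h)})$.

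Let $t^*_h$ be the costs of any $(\varepsilon,\delta)$-accurate learner. By Proposition 1 with $t=\lfloor2^j/8\rfloor$, one design of size at most $2^j$ covers every $h$ with $32t^*_h\le2^j$. Hence, for $j<J$,
$$\pi\{j(h)>j\}\le2\sum_h\pi(h)\big(1-\mathrm{Cov}_h(\lambda^j)\big)\le2\,\pi\{32t^*_h>2^j\}.$$
It follows that
$$\sum_h\pi(h)2^{j(h)}=1+\sum_{j<J}2^j\,\pi\{j(h)>j\}\le1+128\sum_h\pi(h)t^*_h .$$
Since a conflict exists, the zero design covers nothing, so Proposition 1 gives $t_h^*\ge1/4$. This absorbs the additive 1. Finally, (1) bounds $J$, and hence $\alpha$, as claimed. ∎

## 6 Conclusions

The best one-shot design for agnostic classification can be matched in polynomial time, up to a logarithmic factor in labels and a factor $1+\gamma$ in accuracy. Our guarantees have limits. They require $\delta=O(\gamma^2)$, the output may lie outside $H$, and the constants and running-time exponent are far from practical. Theorem 3 concerns worst-case cost at inverse-polynomial $\delta$. We have not determined the best ratio at constant $\delta$, or the best dependence on $\gamma$.

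## A Prerequisite: Hellinger Distance

For distributions $P,Q$, let $\mathsf H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It is jointly convex, subadditive over products, and the square of a metric. For any event $E$ we have $(\sqrt{P(E)}-\sqrt{Q(E)})^2\le2\mathsf H^2(P,Q)$, so
$$P(E)\le2Q(E)+4\mathsf H^2(P,Q).\tag{2}$$
For signs with means $a,b,m$, we use
$$(a-b)^2\le8d(a,b),\qquad d(a,-a)=1-\sqrt{1-a^2}\le a^2,\qquad d(a,b)\le2d(a,m)+2d(m,b).$$
By convexity, $d(a,b)$ does not decrease when the interval between $a$ and $b$ is enlarged.

## B Proof of Proposition 1

Fix $f_0\in M_h$ and a conflict $(h_i,f_i)_{i\ge1}$. Let $P_i$ be the joint law, under $f_i$, of the seed and the first $t$ labels, including any that the learner does not read. Given the seed, this is a product law. Hence $\mathsf H^2(P_0,P_i)\le d_{\lambda^{[t]}}(f_0,f_i)$.

Let $E_i$ be the event that $T\le t$ and the output satisfies $L(h_i,f_i,c)>\varepsilon$. Accuracy gives $P_i(E_i)\le\delta$. The conflict has value greater than $\varepsilon$, so some $E_i$ occurs whenever $T\le t$. By Markov's inequality, $P_0(T>t)\le t_h/(t+1)\le1/4$. Therefore (2) yields
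$$\tfrac34\le\sum_iP_0(E_i)\le2k\delta+4\sum_id_{\lambda^{[t]}}(f_0,f_i).$$
Since $2k\delta\le1/4$, the last sum is at least $1/8$. ∎

## C Proof of Proposition 2

Throughout, $\lambda$ covers $W$. Call two hypotheses *near* if they disagree on mass at most $2\eta+2\bar\varepsilon$, and *far* otherwise.

### C.1 Pairs

**Lemma 1.** Let $g\in W$, $h\in H$ and $\Delta=\{x:g(x)\ne h(x)\}$.

(a) If $g,h$ are far, then $d_\lambda(f,f')\ge1/2$ for all $f\in M_g$ and $f'\in M_h$.

(b) If $g,h$ are near, then $\sum_{x\in\Delta}D(x)|f(x)-f'(x)|\le4\bar\varepsilon(1+d_\lambda(f,f'))$ for all label functions $f,f'$.

*Proof.* Let $r=D(\Delta)$. For $v\in[0,1]^\Delta$, write $Dv=\sum_{\Delta}D(x)v(x)$. We claim that
$$Dv\ge\max\{2\bar\varepsilon,\,r-2\eta\}\quad\Longrightarrow\quad\sum_\Delta\lambda_xv(x)^2\ge1.\tag{3}$$
Let $f_1=vg$ and $f_2=vh$ on $\Delta$, and let both equal $g$ elsewhere. Then $\mathrm{err}_{f_1}(g)=\mathrm{err}_{f_2}(h)=(r-Dv)/2\le\eta$. The uniform prior on $(g,f_1),(h,f_2)$ has value $Dv/2\ge\bar\varepsilon$, so this list is a conflict. Coverage of $g$ with $f_0=f_1$ gives $1\le d_\lambda(f_1,f_2)\le\sum_\Delta\lambda_xv(x)^2$.

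Now take $v=|f-f'|/2$, for which $\sum_\Delta\lambda_xv(x)^2\le2d_\lambda(f,f')$.

In case (a), both $\sum_\Delta Dfg$ and $\sum_\Delta Df'h$ are at least $r-2\eta$. On $\Delta$ we have $fg+f'h\le2v$. Hence $Dv\ge r-2\eta>2\bar\varepsilon$, and (3) applies.

In case (b), if $Dv>2\bar\varepsilon$, apply (3) to $(2\bar\varepsilon/Dv)v$. This gives $Dv\le2\bar\varepsilon\sqrt{2d_\lambda(f,f')}$. So $Dv\le2\bar\varepsilon(1+d_\lambda(f,f'))$ always holds. ∎

### C.2 From Conflicts to Arbitrary Priors

Call $V\subseteq H$ *local* if any two of its members are near a common member of $W$.

**Lemma 2.** Let $\nu$ be a prior whose hypotheses lie in a local set. Let $f_0\in M_{h_0}$ with $h_0\in W$, and put $\rho(\nu)=\mathbb E_\nu d_\lambda(f_0,f)$. Then
$$\mathrm{val}(\nu)\le(1+16\tau)\bar\varepsilon+3201\,k\bar\varepsilon\,\rho(\nu).$$

*Proof.* **A coarse bound.** Let $(h,f),(h',f')$ be independent draws from $\nu$, and define
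$$G_x=\mathbb E\big[|f(x)-f'(x)|\,\mathbf 1\{h(x)\ne h'(x)\}\big],\qquad G=\sum_xD(x)G_x .$$
Wherever $h$ and $h'$ disagree, one of them disagrees with their common neighbor in $W$. Lemma 1(b) and $\mathbb E d_\lambda(f,f')\le4\rho(\nu)$ thus give $G\le8\bar\varepsilon(1+4\rho(\nu))$. Using the classifier $c=\mathbb Eh'$,
$$\mathrm{val}(\nu)\le\tfrac14\mathbb E\langle f-f',h-h'\rangle\le G/2\le4\bar\varepsilon(1+4\rho(\nu)).\tag{4}$$

Let $\tilde\nu$ be any uniform prior on $k$ pairs with hypotheses in the same local set. If it is a conflict, coverage of $h_0$ gives $k\rho(\tilde\nu)\ge1$, and (4) applied to $\tilde\nu$ bounds its value by $8k\bar\varepsilon\rho(\tilde\nu)$. Otherwise its value is below $\bar\varepsilon$. In both cases,
$$\mathrm{val}(\tilde\nu)\le\bar\varepsilon+8k\bar\varepsilon\,\rho(\tilde\nu).\tag{5}$$

We will construct a random $\tilde\nu$ of this form with
$$\mathbb E\,\mathrm{val}(\tilde\nu)\ge\mathrm{val}(\nu)-2\tau G,\qquad\mathbb E\,\rho(\tilde\nu)\le400\rho(\nu).\tag{6}$$
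Together with (5), this gives $\mathrm{val}(\nu)\le\bar\varepsilon+3200k\bar\varepsilon\rho(\nu)+16\tau\bar\varepsilon(1+4\rho(\nu))$. The lemma follows because $64\tau\le k$.

**Construction.** Draw $(h_1,f_1),\dots,(h_k,f_k)$ independently from $\nu$. We move each $f_i(x)$ toward $h_i(x)$, obtaining $\tilde f_i(x)$. Such moves cannot increase the error of $h_i$, so $\tilde f_i\in M_{h_i}$ at the same noise level. Let $\tilde\nu$ be uniform on the pairs $(h_i,\tilde f_i)$.

Minimizing over each $c(x)$ separately shows that
$$\mathrm{val}(\nu)=\sum_xD(x)\min\{A_x,B_x\},$$
where $A_x=\mathbb E[f(x)\mathbf 1\{h(x)=1\}]$ and $B_x=\mathbb E[-f(x)\mathbf 1\{h(x)=-1\}]$. It therefore suffices to prove (6) one point at a time.

Fix $x$ and drop it from the notation, except in $G_x$ and in $\rho_x=\mathbb E\,d(f_0,f)$. Flipping all signs at $x$ if necessary, assume $\nu\{h=1\}\ge1/2$. Let $m=\mathbb E[f\mid h=1]$, and let $\hat p$ be the fraction of indices with $h_i=1$. Write $\tilde A,\tilde B$ for the analogues of $A,B$ under $\tilde\nu$.

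**Value when $m\le0$.** Set $\tilde f_i=\max\{f_i,m\}$ if $h_i=1$, and $\tilde f_i=\min\{f_i,m\}$ otherwise. Then $\tilde A\ge\hat pm$ and $\tilde B\ge0\ge\hat pm$. Hence $\mathbb E\min\{\tilde A,\tilde B\}\ge\mathbb E[\hat p]\,m=A$.

**Value when $m>0$.** Leave $f_i$ unchanged if $h_i=-1$. This determines $\tilde B$, with $\mathbb E\tilde B=B$ and $\tilde B\le1-\hat p$. Since $m>0$,
$$\tilde B^+\le\frac1k\sum_i|f_i-m|\,\mathbf 1\{h_i=-1\}.\tag{7}$$
Let $\theta=\min\{1,2\tilde B^+\}$, and set $\tilde f_i=\max\{f_i,\theta\}$ if $h_i=1$. Then $\tilde A\ge\hat p\theta$. With $\kappa=(1/2-\hat p)^+$, we claim that
$$\min\{\tilde A,\tilde B\}\ge\tilde B-4\kappa\tilde B^+ .$$
There are three cases.

- If $\tilde B\le0$, then $\tilde A\ge0\ge\tilde B$.
- If $0<\tilde B\le1/2$, then $\tilde A\ge2\hat p\tilde B\ge(1-2\kappa)\tilde B$.
- If $\tilde B>1/2$, then $\tilde A\ge\hat p=1/2-\kappa$ and $\tilde B\le1/2+\kappa$. So $\tilde A\ge\tilde B-2\kappa\ge\tilde B-4\kappa\tilde B$.

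Condition on any one draw. The number of positive hypotheses among the others has mean at least $(k-1)/2$ and standard deviation at most $\sqrt k/2$. Its expected shortfall below its mean is at most $\sqrt k/4$. The conditional expectation of $\kappa$ is thus at most $1/(2k)+\tau/4\le\tau/2$. By (7),
$$\mathbb E[4\kappa\tilde B^+]\le2\tau\,\mathbb E\big[|f-m|\mathbf 1\{h=-1\}\big].$$
Jensen's inequality and $\nu\{h=1\}\ge1/2$ bound the last expectation by
$$2\,\mathbb E\big[|f-f'|\,\mathbf 1\{h=-1,\,h'=1\}\big]=G_x .$$
So $\mathbb E\min\{\tilde A,\tilde B\}\ge B-2\tau G_x$. Summing over $x$ proves the first part of (6).

**Divergence.** For either sign of $m$,
$$d(\tilde f_i,m)\le d(f_i,m)+\frac{32}k\sum_ld(f_l,m).$$
This is clear when $\tilde f_i$ lies between $f_i$ and $m$. The only other possibility is $\tilde f_i=\theta>m>0$. In that case, (7) gives
$$d(\theta,m)\le d(\theta,-\theta)\le\theta^2\le\frac4k\sum_l(f_l-m)^2\le\frac{32}k\sum_ld(f_l,m).$$

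By convexity, $d(f_0,m)\le\mathbb E[d(f_0,f)\mid h=1]\le2\rho_x$. Hence $\mathbb E\,d(f_i,m)\le6\rho_x$ and $\mathbb E\,d(\tilde f_i,m)\le198\rho_x$. It follows that $\mathbb E\,d(f_0,\tilde f_i)\le400\rho_x$. Summing with weights $\lambda_x$ proves the second part of (6). ∎

### C.3 From Priors to a Learner

**Lemma 3.** Let $I$ be a finite set and $U$ a polytope. Each $i\in I$ has a hypothesis $h_i$ and a loss $\ell_i(f,u)$, affine in each of $f$ and $u\in U$ separately. Let $b>0$. Suppose that, for every distribution $\nu$ on $I$ and all $f_i\in M_{h_i}$,
$$\min_u\sum_i\nu_i\ell_i(f_i,u)\le a+bs,\qquad\text{where } s=\sum_{i,l}\nu_i\nu_l\,d_\lambda(f_i,f_l).\tag{8}$$
From $N$ labeled draws from $\lambda/|\lambda|$, one can compute $\hat u\in U$ with the following property. For each $i$ and each true label function $f\in M_{h_i}$, with probability at least $1-\xi$,
$$\ell_i(f,\hat u)\le a+\frac{16\,b\,|\lambda|\log(|I|/\xi)}N .$$
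If $\lambda=0$, the bound $a$ is achieved without labels.

*Proof.* The case $\lambda=0$ is the minimax theorem. Otherwise let $P_f$ be the law of one labeled draw $z=(x,y)$, so that $\mathsf H^2(P_f,P_{f'})=d_\lambda(f,f')/|\lambda|$. Put $\beta=16b|\lambda|$.

We maintain positive weights $q_i$ with $\sum_iq_i\le1$, starting from $q_i=1/|I|$. Before each draw is processed, choose $u\in U$ and numbers $R_i(z)\ge1/2$ such that $\sum_iq_iR_i(z)^2\le1$ for every $z$, and
$$\ell_i(f,u)+\beta\big(\mathbb E_{z\sim P_f}[1/R_i(z)]-1\big)\le a\quad\text{for all }i\in I,\ f\in M_{h_i}.\tag{9}$$
After seeing $z$, multiply each $q_i$ by $R_i(z)^2$. Let $\hat u$ be the average of the $N$ choices of $u$.

*Feasibility.* The admissible pairs $(u,R)$ form a compact convex set. The left side of (9) is convex in $(u,R)$ and affine in $f$. By the minimax theorem, it suffices to satisfy (9) on average under each distribution $\nu$ on $I$, with one $f_i\in M_{h_i}$ per index.

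Choose $u$ by (8). Let $\bar P=\sum_i\nu_iP_{f_i}$ and $e_i=\mathsf H^2(P_{f_i},\bar P)$. The triangle inequality gives $\sum_i\nu_ie_i\ge s/(4|\lambda|)$. Let $\nu(i\mid z)$ be the posterior, defined arbitrarily when $\bar P(z)=0$, and put $R^\circ_i(z)=\sqrt{\nu(i\mid z)/q_i}$. By Cauchy–Schwarz,
$$\mathbb E[1/R^\circ]=\sum_i\sqrt{q_i\nu_i}\,(1-e_i)\le\Big(1-\sum_i\nu_ie_i\Big)^{1/2}\le1-\frac s{8|\lambda|}.$$
By convexity, $R=(1+R^\circ)/2$ is admissible and $\mathbb E[1/R]\le1-s/(16|\lambda|)$. This cancels the term $bs$, proving feasibility. A solution can be found by convex programming, since maximizing the left side of (9) over $f$ is a linear program.

*Accuracy.* Fix $i$ and the true $f\in M_{h_i}$. Let $\ell_t$ and $R_t$ be the realized values of $\ell_i(f,u)$ and $R_i(z)$ in step $t$. By (9), the conditional mean of $1/R_t$ is at most $e^{-(\ell_t-a)/\beta}$. Hence
$$\mathbb E\prod_tR_t^{-1}e^{(\ell_t-a)/\beta}\le1 .$$
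The final weight of $i$ is at most 1, so $\prod_tR_t\le\sqrt{|I|}$. Markov's inequality now gives $\sum_t(\ell_t-a)\le\beta\log(|I|/\xi)$ with probability at least $1-\xi$. Divide by $N$. ∎

### C.4 Error Analysis

Boost applies Lemma 3 twice, each time with $N=\lceil\alpha|\lambda|\rceil$ fresh draws and $\xi=\delta'/5$. Both applications use two kinds of indices. *Error* indices penalize wrong answers, and *delay* indices penalize abstention. There are at most $2|H|$ indices, so the excess over $a$ in Lemma 3 is at most $b\tau/(31250k)$.

In verifying (8), we use one observation. If the delay indices have total $\nu$-mass above $1/8$, then by averaging one of them, with pair $(h_0,f_0)$, satisfies
$$\sum_i\nu_i\,d_\lambda(f_0,f_i)\le8s.\tag{10}$$

**Stage 1: finding a local set.** Let $U$ be the set of distributions on $W\cup\{\bot\}$. Each $h\in H$ has an error index with loss $u\{g\in W:g\text{ is far from }h\}$. Each $h\in W$ has a delay index with loss $u(\bot)$.

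If the delay mass is at most $1/8$, choosing $\bot$ has loss at most $1/8$. Otherwise choose $h_0$ from (10), which has loss at most $16s$ by Lemma 1(a). So (8) holds with $a=1/8$ and $b=16$, and the bound of Lemma 3 is below $1/5$.

Let $V$ contain the hypotheses whose error loss under $\hat u$ is at most $1/5$. Abstain if $V=\emptyset$ or $\hat u(\bot)>1/5$. Otherwise every member of $V$ is near a subset of $W$ of $\hat u$-mass at least $3/5$. Any two such subsets intersect, so $V$ is local.

**Stage 2: finding a classifier.** Let $U=\{(\sigma,w):\sigma\in[0,1],\ w\in[-\sigma,\sigma]^X\}$ and $a_0=(1+16\tau)\bar\varepsilon$. Each $h\in V$ has an error index with loss $\frac12\langle f,\sigma h-w\rangle-\sigma a_0$. For $\sigma>0$ this equals $\sigma(L(h,f,w/\sigma)-a_0)$. Each $h\in V\cap W$ has a delay index with loss $8\tau\bar\varepsilon(1-\sigma)$.

If the delay mass is at most $1/8$, choosing $\sigma=0$ has loss at most $\tau\bar\varepsilon$. Otherwise take $\sigma=1$, and let $w$ be the best classifier for $\nu$ conditioned on the error indices (any $w$ if they have no mass). By Lemma 2 and (10), the loss is at most $8\cdot3201\,k\bar\varepsilon s$. So (8) holds with $a=\tau\bar\varepsilon$ and $b=25608k\bar\varepsilon$, and the bound of Lemma 3 is below $2\tau\bar\varepsilon$.

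Return $\hat w/\hat\sigma$ if $\hat\sigma\ge1/2$, and abstain otherwise.

**Conclusion.** Let $h^*$ be an optimal hypothesis for $f\in F$, so that $f\in M_{h^*}$. If some $h\in W$ has $f\in M_h$, fix one. We use at most five guarantees from Lemma 3, each failing with probability at most $\delta'/5$.

The first two concern the error indices of $h^*$. Stage 1 gives $h^*\in V$. Stage 2 then shows that any returned classifier has excess error at most
$$a_0+4\tau\bar\varepsilon=(1+20\tau)(1+\tau)\varepsilon\le(1+22\tau)\varepsilon\le(1+\gamma)\varepsilon .$$

The other three concern $h$. Its two indices in Stage 1 give $h\in V$ and $\hat u(\bot)\le1/5$. Its delay index in Stage 2 gives $\hat\sigma\ge3/4$. Hence Boost does not abstain. ∎

## D Proof of Theorem 3

We use two hardness results for estimating an optimum value, where $n$ is the instance size.

- *Set Cover* is NP-hard to approximate within $c_0\log n$, for some constant $c_0>0$ [15].
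- In *Min-Rep*, each side of a bipartite graph is partitioned into groups. One seeks a smallest vertex set that contains both ends of some edge between every two adjacent groups. For each fixed $\beta>0$, a polynomial-time $2^{\log^{1-\beta}n}$-approximation implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$ [16].

**Gadgets.** Let $Z$ be a set of tests and $Q\ge2$ a power of two. A *gadget* is a collection of pairs $(j,Y)$ with $j\in[Q]$ and $Y\subseteq Z$. A set $S\subseteq Z$ *resolves* the gadget if each class of pairs with the same $Y\cap S$ omits some index $j$. Given a family of gadgets, all resolved by $Z$, let $\mathrm{opt}$ be the smallest size of a set resolving all of them.

Let $w_1,\dots,w_Q\in\{-1,1\}^{Q-1}$ be the rows of the Sylvester–Hadamard matrix with its constant column removed. They sum to zero, and distinct rows have inner product $-1$.

Make $|Z|+1$ copies of each gadget, for $K$ copies in all. The pool consists of $Z$, a further $\lceil\log_2K\rceil$ address points, and a block of $Q-1$ points for each copy. Each pair $(j,Y)$ in each copy defines a hypothesis. Within $Z$ it is positive exactly on $Y$. It spells its copy's number on the address points, equals $w_j$ on its copy's block, and is negative on all other blocks.

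Each block has mass $\mu$, spread evenly. The remaining points share mass $\zeta=\mu/(4CQ)$, where $K\mu+\zeta=1$. Set
$$\varepsilon=\frac\mu2\Big(1-\frac1{Q-1}\Big)+\zeta .$$
If $Q=2$ or $C=1$, then $C\varepsilon<\mu/2$. Since $\eta=0$, all labels are noiseless.

**Completeness.** Query the address points and a smallest resolving set. This reveals the copy and an index $j$ that the target does not use. Output $-w_j$ on that block and $-1$ elsewhere. The error is at most $\varepsilon$, so $\mathrm{OPT}^{\max}\le\mathrm{opt}+\lceil\log_2K\rceil$.

**Soundness.** Suppose a $(C\varepsilon,\delta)$-accurate one-shot learner uses fewer than $\mathrm{opt}\le|Z|$ labels. Since $\delta|H|<1$, some seed succeeds for all targets. Its queries leave some gadget unresolved, and miss the block of some copy of that gadget. That copy contains $Q$ hypotheses, one for each $j$, that give identical answers. They receive the same output, whose average error against them on the block is $\mu/2>C\varepsilon$. This is a contradiction.

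**Part (a).** Let $Z$ be the sets of a Set Cover instance, and let $Q=2$. For each element, create a gadget with the pairs $(1,\{\text{sets containing it}\})$ and $(2,\emptyset)$. Resolving sets are exactly set covers.

**Part (b).** Replace each vertex of a Min-Rep instance by two twins, and let $Z$ be the resulting vertices. The optimum is unchanged, and now no vertex lies on all edges between two adjacent groups. Let $Q$ be the least power of two that is at least the number of edges.

For each pair of adjacent groups, list all their edges as $u_1v_1,\dots,u_Qv_Q$, with repetition. Create a gadget with the pairs $(j,\{u_j\})$ and $(j,\{v_j\})$ for $j\in[Q]$. A class with $Y\cap S\ne\emptyset$ always omits an index. The class with $Y\cap S=\emptyset$ omits $j$ exactly when $u_j,v_j\in S$. So resolving sets are exactly Min-Rep solutions.

In both parts, first take a disjoint union of $n$ copies of the source instance, so that $\mathrm{opt}\ge\lceil\log_2K\rceil$ for large $n$. The algorithm's batch size then lies between $\mathrm{opt}$ and $2\Gamma\cdot\mathrm{opt}$. Since $|H|$, $|X|$ and $1/\varepsilon$ are polynomial in $n$, the two hardness results give (a) and, with $\beta/2$ in place of $\beta$, (b). ∎
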